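\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Oi}{O(N^{-\infty})}
\newcommand{\lo}{\mathbf 1_{\le}}
\newcommand{\hi}{\mathbf 1_{>}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Optimal joint estimation for the discretely sampled\\ stochastic heat equation with space-only noise}
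\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic heat equation with additive space-only white noise, observed at $M$ fixed times on a spatial grid of size $N$, when both the drift and the volatility are unknown. For $M=1$ the two parameters cannot be separated. For $M=2$, on the whole line, we prove local asymptotic normality and construct efficient estimators. Their rates are $N^{-9/4}$ for the drift and $N^{-1/2}$ for the volatility, with explicit variances. For $M\ge3$ the minimax rate for the drift is $e^{-\Theta(N)}$. On a bounded interval the corresponding rates are $N^{-5/2}$ and $e^{-\Theta(N^2)}$. The proofs rest on analytic continuation of the time increments of the solution.

\medskip\noindent\textsc{Keywords:} SPDEs, space-only noise, discrete sampling, joint estimation, local asymptotic normality, minimax rates.

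\noindent\textsc{MSC2020:} Primary 60H15; Secondary 62F12, 62M40.
\end{abstract}

\section{Introduction}

Inference for stochastic partial differential equations from discrete data has been developed mainly for space-time noise; see the survey \cite{C} and \cite{BT,CH,HT}. A noise that does not depend on time leads to a different statistical problem, since the same random source acts at every observation time. We consider
\begin{equation}\label{eq:she}
\partial_tu(t,x)=\theta\,\partial_x^2u(t,x)+\sigma\dot W(x),\qquad u(0,x)=0,\qquad t>0,\ x\in G,
\end{equation}
where $\theta,\sigma>0$, $\dot W$ is a Gaussian white noise in space, and $G$ is either $\R$ or $(0,\pi)$ with Dirichlet boundary conditions. The solution is observed at fixed times $0<t_1<\dots<t_M$ and at the points $x_i=A+iL/N$, $0\le i\le N$, of a fixed interval of length $L$. We ask how accurately $\theta$ and $\sigma$ can be estimated simultaneously as $N\to\infty$.

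The statistical study of \eqref{eq:she} began with Cialenco, Kim and Lototsky \cite{CKL}. They showed that on a bounded domain one exactly known Fourier mode at two times determines $\theta$. For grid data, Cialenco and Kim \cite[Theorem~3.6]{CK} gave bias-corrected quadratic variation estimators of $\theta^2$ when $\sigma$ is known, and of $\sigma^2$ when $\theta$ is known. These have rate $N^{-1/2}$ and stated asymptotic variances $2\theta^4$ and $2\sigma^4$, for every $M$.\footnote{On the uniform grid, neighbouring second differences have limiting correlation $1/4$, which changes the factor $2$ to $9/4$. Nothing below depends on this.} The method was extended to semilinear equations in \cite{CKP}. Two questions are left open in \cite[Section~5]{CK}: how to separate $\theta$ from $\sigma$ when $G=\R$, and at what rate a ratio of discrete Fourier coefficients converges when $G=(0,\pi)$.

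The problem is also one of fixed-domain asymptotics for Gaussian fields \cite{Stein}. The recent likelihood theories \cite{Cas,SW} treat scalar fields with power-law spectral tails. Parameters of the analytic Gaussian covariance are estimated in \cite{LL} and, under measurement noise, in \cite{QBL}, where Taylor coefficients are recovered from the data. Our data combine a rough field and analytic fields driven by the same noise. On the line, most of the information lies in the dependence between them, which those results do not cover. A deterministic analogue is system identification in dynamical sampling \cite{AK}.

Our \textbf{main contributions} are the following. \textbf{First}, for $G=\R$ and $M=2$, Theorem~\ref{th:two} gives estimators that require knowledge of neither parameter and satisfy
\[
\Big(N^{9/4}(\wh\theta_N-\theta),\ \sqrt N(\wh\sigma^2_N-\sigma^2)\Big)\overset{d}\longrightarrow
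\cN\bigg(0,\ \diag\Big(\frac{\pi L^3\sqrt\theta}{720\,t_1^{3/2}},\ \sigma^4\Big)\bigg).
\]
\textbf{Second}, we prove local asymptotic normality. It shows that these rates and variances cannot be improved, even when one parameter is known. \textbf{Third}, we show that the minimax rate for $\theta$ is exponential as soon as $M\ge3$ (Theorem~\ref{th:three}). \textbf{Fourth}, we find the minimax rates on the full uniform grid of $(0,\pi)$, and the limit law of the Fourier ratio (Theorem~\ref{th:bdd}). This answers both questions above. With $\sigma$ unknown, the optimal rates for $\theta$ are as follows.
\begin{center}
\begin{tabular}{c|ccc}
 & $M=1$ & $M=2$ & $M\ge3$\\ \hline
$G=\R$ & no consistent estimator & $N^{-9/4}$ & $e^{-\Theta(N)}$\\
$G=(0,\pi)$ & no consistent estimator & $N^{-5/2}$ & $e^{-\Theta(N^2)}$
\end{tabular}
\end{center}
The first column is an instance of the classical equivalence of Gaussian measures \cite[Chapter~4]{Stein} and is included for completeness.

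The exponent $9/4$ arises as follows. The increment $u(t_2,\cdot)-u(t_1,\cdot)$ is an entire function. Given $\theta$, its samples reveal the noise near the observation window up to the frequency $\sqrt{N/(\theta t_1)}$. We can therefore predict on the order of $\sqrt N$ local Fourier coefficients of $u(t_1,\cdot)$. Riemann sums measure each of them with an error of order $N^{-2}$, and regressing the measurements on the predictions gains a further factor $N^{-1/4}$.

Section~\ref{sec:an} contains the analytic facts, Section~\ref{sec:st} the statistical results, and Section~\ref{sec:rem} some remarks. The longer proofs are in the Appendix.

\section{Analytical properties of the solution}\label{sec:an}

Until Section~\ref{sec:bdd} we take $G=\R$. By stationarity we may assume $x_i=ih$, where $h=L/N$. Put
\[
t_0=0,\qquad \rho=\sigma/\theta,\qquad a=\theta t_1 .
\]
Throughout, $N$ is large. Constants may depend on $L$ and the observation times. All constants and asymptotic statements are uniform for $(\theta,\sigma)$ in compact subsets of $(0,\infty)^2$. We write $a_N\simeq b_N$ if $a_N/b_N\to1$, and $\Oi$ for a quantity that is $O(N^{-m})$ for every $m$. For elements of a Hilbert space, such bounds refer to the norm.

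Let $\wh\phi(\xi)=\int e^{-\ii x\xi}\phi(x)\dd x$, and equip $L^2(\R;\mathbb C)$ with $\langle f,g\rangle=\frac1{2\pi}\int f\bar g\dd\xi$. Let $\cH$ be the real Hilbert space of Fourier transforms of real $L^2$ functions. Set $Z(\wh\phi)=\int\phi\dd W$, so that $\E|Z(f)|^2=\|f\|^2$. The mild solution of \eqref{eq:she} is
\[
u(t,x)=\sigma\int_\R\int_0^t(4\pi\theta s)^{-1/2}e^{-(x-y)^2/(4\theta s)}\dd s\dd W(y).
\]
Hence its time increments are
\begin{equation}\label{eq:v}
v_j(x):=u(t_j,x)-u(t_{j-1},x)=\rho Z\big(g_je^{-\ii x\xi}\big),
\end{equation}
where
\[
g_j(\xi)=g_{j,\theta}(\xi)=\int_{\theta t_{j-1}}^{\theta t_j}e^{-s\xi^2}\dd s=e^{-\theta t_{j-1}\xi^2}F_j(\xi),\qquad
F_j(\xi)=\frac{1-e^{-\theta(t_j-t_{j-1})\xi^2}}{\xi^2}.
\]
We will often use
\begin{equation}\label{eq:gb}
c\le(1+\xi^2)F_j(\xi)\le C,\qquad |\partial_\theta g_j(\xi)|\le Ce^{-a\xi^2}.
\end{equation}
For $p\in\R^{N+1}$ put $\wh p(\xi)=\sum_{i=0}^Np(i)e^{-\ii x_i\xi}$. This function has period $2\pi/h$, and
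\begin{equation}\label{eq:pars}
\frac1{2\pi}\int_{-\pi/h}^{\pi/h}|\wh p|^2\dd\xi=\frac{|p|^2}h .
\end{equation}

For $j\ge2$, formula \eqref{eq:v} defines an entire function $z\mapsto v_j(z)\in L^2(\Omega)$. Let $\wt v_j$ be the polynomial of degree at most $N$ that interpolates the observations $v_j(x_0),\dots,v_j(x_N)$.

\begin{lemma}\label{lem:extra}
For $j\ge2$ and complex $z$ with $|z|\le\sqrt{aN}/4$, we have $\|v_j(z)-\wt v_j(z)\|_{L^2(\Omega)}\le Ce^{-N/2}$.
\end{lemma}
\begin{proof}
Let $f$ be an entire function with values in a Hilbert space, and let $\wt f$ be its Lagrange polynomial at $N+1$ nodes in $[0,r]$. For $R>\max(r,|z|)$, Hermite's contour formula for the remainder gives
\begin{equation}\label{eq:herm}
\|f(z)-\wt f(z)\|\le\frac R{R-|z|}\Big(\frac{|z|+r}{R-r}\Big)^{N+1}\max_{|z'|=R}\|f(z')\|.
\end{equation}
Since $g_j\le Ce^{-a\xi^2}$, we have $\|v_j(z')\|_{L^2(\Omega)}\le Ce^{|z'|^2/(4a)}$. Taking $R=\sqrt{aN}$ gives the bound $C3^{-N}e^{N/4}\le Ce^{-N/2}$.
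\end{proof}

The next lemma identifies the frequencies that the samples of $v_2$ reveal. It is an analogue of the restricted range inequalities for weighted polynomials \cite{MS}. Put
\[
K=K_\theta=\sqrt{N/(\theta t_1)},\qquad \epsilon=1/\log N,\qquad \lo=\mathbf 1_{\{|\xi|\le(1+\epsilon)K\}},\qquad\hi=1-\lo .
\]
Let $\Pi_\theta$ be the orthogonal projection of $\cH$ onto $\mathcal V_\theta=\{g_{2,\theta}\wh q:q\in\R^{N+1}\}$.

\begin{lemma}\label{lem:band}
(i) For each $m\ge0$, uniformly in $f\in\mathcal V_\theta$, we have $\|\hi(1+\xi^2)^mf\|\le\Oi\|f\|$.

(ii) Fix constants $C_0,C_1,\dots$. Then $\|\psi-\Pi_\theta\psi\|=\Oi$, uniformly over smooth $\psi\in\cH$ that are supported in $\{|\xi|\le(1-\epsilon)K\}$ and satisfy $\sup|\psi^{(m)}|\le C_m$ for all $m$.
\end{lemma}

The proof is in Appendix~\ref{app:band}. Finally, with $d=M(N+1)$, define
\[
T_\theta:\R^d\to\cH,\qquad T_\theta\mathbf p=\sum_{j=1}^Mg_{j,\theta}\,\wh p_j,\qquad \mathbf p=(p_1,\dots,p_M),\quad p_j\in\R^{N+1}.
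\]

\begin{lemma}\label{lem:indep}
For every $M\ge1$, the map $T_\theta$ is injective and $\|\partial_\theta T_\theta\mathbf p\|\le e^{CN}\|T_\theta\mathbf p\|$ for all $\mathbf p$.
\end{lemma}

The proof is in Appendix~\ref{app:indep}.

\section{Statistical analysis}\label{sec:st}

The data are equivalent to $X=(v_j(x_i))_{j,i}\in\R^d$, and $\mathbf p\cdot X=\rho Z(T_\theta\mathbf p)$. Thus $X$ has law $\mathbb P_{\theta,\sigma}=\cN(0,\rho^2\Sigma_\theta)$, where $\Sigma_\theta=T_\theta^*T_\theta$. Put
\[
D_m=(\partial_\theta^mT_\theta)\Sigma_\theta^{-1/2},\qquad
S=\Sigma_\theta^{-1/2}(\partial_\theta\Sigma_\theta)\Sigma_\theta^{-1/2}=D_0^*D_1+D_1^*D_0,
\]
\[
\zeta=\rho^{-1}\Sigma_\theta^{-1/2}X,\qquad \ell_N=\tfrac12(\zeta^\top S\zeta-\tr S).
\]
The map $D_0$ is an isometry, $\zeta$ is standard Gaussian, and $y\cdot\zeta=Z(D_0y)$. The variable $\ell_N$ is the score for $\theta$ at fixed $\rho$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert--Schmidt norm.

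The Fisher information for $\theta$ is $\frac12\|S\|_2^2\le2\|D_1\|_2^2$ at fixed $\rho$, and $\frac12\|S-2\theta^{-1}I\|_2^2\le C(\|D_1\|_2^2+N)$ at fixed $\sigma$. The total variation distance between the endpoints of a smooth path of laws is at most half the integral of the square root of the information.

We call $\delta_N$ a \emph{lower bound} for $\theta$ if, for large $N$, every estimator $\theta_N^*$ satisfies
\[
\max_{\vartheta\in\{\theta,\theta+2\delta_N\}}\mathbb P_{\vartheta,\sigma}\big(|\theta_N^*-\vartheta|\ge\delta_N\big)\ge\tfrac14 .
\]
Here the estimator may use $\sigma$. The inequality holds whenever the two laws are within total variation distance $1/2$. Hence
\begin{equation}\label{eq:lb}
\text{if }\|D_1\|_2+\sqrt N=O(r_N),\text{ then }c/r_N\text{ is a lower bound for some }c>0 .
\end{equation}
Any estimator below is set to $1$ when its formula is undefined or not positive.

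\subsection{Observations at one time}

\begin{proposition}\label{prop:one}
If $M=1$, then neither $\theta$ nor $\sigma$ has an estimator that is consistent on a nonempty open subset of $(0,\infty)^2$.
\end{proposition}
\begin{proof}
Choose $\varphi\in C_c^\infty(\R)$ equal to $1$ on $[0,L]$. Then $\wh p=\frac1{2\pi}\wh\varphi*\wh p$, and so
\[
|\wh p(\xi)|\le\|\wh\varphi(\xi-\cdot)/g_1\|\,\|g_1\wh p\|\le C(1+\xi^2)\|T_\theta p\|.
\]
If the vectors $T_\theta p_l$ are orthonormal, Bessel's inequality for the real and imaginary parts gives $\sum_l|\wh p_l(\xi)|^2\le C(1+\xi^2)^2$. By \eqref{eq:gb}, $\|D_1\|_2\le C$. The total variation distance between $\mathbb P_{\theta,\rho\theta}$ and $\mathbb P_{\theta',\rho\theta'}$ is therefore at most $C|\theta-\theta'|$, uniformly in $N$. A consistent estimator would force it to tend to $1$ for $\theta'\neq\theta$.
\end{proof}

\subsection{Observations at two times}

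Let $M=2$, and put
\[
\cI=\cI(\theta)=\frac{720\,t_1^{3/2}}{\pi L^3\sqrt\theta}.
\]
We start with a preliminary estimator based on the growth of $v_2$ in the imaginary direction. With $y_N=N^{12/25}$, let
\[
Q(y)=\sum_{x=1}^{\lfloor y_N\rfloor}|\wt v_2(x+\ii y)|^2,\qquad
\theta^{(0)}=\frac{3y_N^2}{2t_1\log\big(16\,Q(2y_N)/Q(y_N)\big)} .
\]

\begin{proposition}\label{prop:pilot}
We have $\theta^{(0)}-\theta=O_P(N^{-6/5})$.
\end{proposition}
\begin{proof}
Let $y\in\{y_N,2y_N\}$ and $\omega=y/(2a)$. By \eqref{eq:v},
\[
\E\,v_2(x+\ii y)\overline{v_2(x'+\ii y)}=\frac{\rho^2}{2\pi}e^{y^2/(2a)}\int F_2(\xi+\omega)^2e^{-2a\xi^2}e^{-\ii(x-x')(\xi+\omega)}\dd\xi .
\]
For $x=x'$ this equals $s(y)=C_*y^{-4}e^{y^2/(2a)}(1+O(1/y))$, where $C_*>0$ does not depend on $y$. Since $|F_2'|\le CF_2$, one integration by parts bounds the covariance by $Cs(y)/(1+|x-x'|)$. The same bound holds for
\[
\E\,v_2(x+\ii y)v_2(x'+\ii y)=\frac{\rho^2}{2\pi}\int g_2^2\,e^{-\ii(x-x')\xi}\dd\xi .
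\]
By Wick's formula, $\sum_x|v_2(x+\ii y)|^2$ has variance at most $Cy_Ns(y)^2$. Lemma~\ref{lem:extra} applies because $y_N=o(\sqrt N)$. It follows that $Q(y)=\lfloor y_N\rfloor s(y)(1+O_P(y_N^{-1/2}))$. The logarithm in $\theta^{(0)}$ therefore equals $3y_N^2/(2a)+O_P(y_N^{-1/2})$, and $\theta^{(0)}-\theta=O_P(y_N^{-5/2})$.
\end{proof}

We improve $\theta^{(0)}$ by regression on local Fourier coefficients. Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let
\[
\phi_k(x)=\sqrt{\frac2L}\,\chi\Big(\frac x\epsilon\Big)\chi\Big(\frac{L-x}\epsilon\Big)\sin\frac{\pi kx}L,\qquad
J(\vartheta)=\Big\{k\in\mathbb N:\ 2\epsilon K_\vartheta\le\frac{\pi k}L\le(1-3\epsilon)K_\vartheta\Big\}.
\]
For $f\in\cH$ put $\Lambda_\vartheta(f)=\sum_iq(i)v_2(x_i)$, where $q$ is determined by $g_{2,\vartheta}\wh q=\Pi_\vartheta f$. This statistic would be the best predictor of $\rho Z(f)$ from the samples of $v_2$ if $\vartheta$ were the true drift. Define
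\[
Y_k=h\sum_{i=0}^N\phi_k(x_i)u(t_1,x_i)-\Lambda_\vartheta(g_{1,\vartheta}\wh\phi_k),\qquad
R_k=t_1\Lambda_\vartheta(\wh\phi_k),\qquad
\Psi(\vartheta)=\vartheta+\frac{\sum_{k\in J(\vartheta)}R_kY_k}{\sum_{k\in J(\vartheta)}R_k^2}.
\]
Let $[x]_\alpha$ denote the positive multiple of $N^{-\alpha}$ nearest to $x$. Our estimators are
\begin{gather*}
\theta^{(1)}=\Psi([\theta^{(0)}]_{6/5}),\qquad\theta^{(2)}=\Psi([\theta^{(1)}]_{7/5}),\qquad\wh\theta_N=\Psi([\theta^{(2)}]_{9/5}),\\
\wh\sigma_N^2=\frac{\bar\theta^{\,2}}{2N+2}\,X^\top\Sigma_{\bar\theta}^{-1}X,\qquad\text{where }\bar\theta=[\wh\theta_N]_{9/4}.
\end{gather*}

The error of the Riemann sum in $Y_k$ is governed by
\[
w(\xi)=\sum_{m\ne0}g_1(\xi+2\pi m/h)^2,\qquad|\xi|\le\pi/h .
\]
Up to a factor $1+\Oi$, this is the even convex function $\sum_{m\ne0}(\xi+2\pi m/h)^{-4}$, whose value at $0$ is $h^4/720$. Since $hK\to0$, we obtain, uniformly in $\xi$,
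\begin{equation}\label{eq:w}
w(\xi)\ge(1-o(1))\frac{h^4}{720}\quad\text{for }|\xi|\le\frac\pi h,\qquad\quad w(\xi)\simeq\frac{h^4}{720}\quad\text{for }|\xi|\le K.
\end{equation}

In the next three statements, $\vartheta=\vartheta_N$ is deterministic and $\vartheta-\theta=o(1/N)$. Write $J=J(\vartheta)$, $n=|J|$ and $\nu=\sqrt{720}\,t_1h^{-2}$. Then
\begin{equation}\label{eq:n}
n\simeq LK/\pi,\qquad\nu^2n\simeq\cI N^{9/2}.
\end{equation}

\begin{lemma}\label{lem:alias}
Let $p^{(k)}=(h\phi_k(x_i))_{i=0}^N$. There are $\psi_k,\eta_k\in\cH$ with the following properties, uniformly in $k\in J$.

(a) The function $\psi_k$ is supported in $\{\epsilon K\le|\xi|\le(1-2\epsilon)K\}$, and $\sup|\psi_k^{(m)}|\le C_m$ for all $m$. The function $\eta_k$ is supported in $\{|\xi|>\pi/h\}$.

(b) Up to errors $\Oi$ in $\cH$,
\[
\wh\phi_k=\psi_k,\qquad\lo\wh p^{(k)}=\psi_k,\qquad g_1\wh p^{(k)}=g_1\psi_k+\frac{t_1}\nu\eta_k .
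\]

(c) The Gram matrices $\Gamma$ of $(\psi_k)$ and $\Gamma'$ of $(\eta_k)$ have norm at most $1+o(1)$, and $\tr\Gamma\simeq\tr(\Gamma\Gamma')\simeq n$.
\end{lemma}
\begin{proof}
Choose a smooth even $\beta:\R\to[0,1]$ that is supported in the band in (a) and equals $1$ for $\epsilon K+1\le|\xi|\le(1-2\epsilon)K-1$, with each derivative bounded independently of $N$. Put
\[
\psi_k=\beta\wh\phi_k,\qquad\eta_k=\sqrt{720}\,h^{-2}g_1\sum_{m\ne0}\psi_k(\cdot+2\pi m/h).
\]
The $\phi_k$ are uniformly bounded and supported in $[0,L]$, so (a) holds.

Integration by parts gives $|\wh\phi_k(\xi)|\le C_m(1+\epsilon\,||\xi|-\pi k/L|)^{-m}$ for every $m$. Where $\beta\ne1$ we have $||\xi|-\pi k/L|\ge\epsilon K-1$. Hence $|\wh\phi_k-\psi_k|\le\Oi(1+\xi^2)^{-1}$. Poisson's formula $\wh p^{(k)}=\sum_m\wh\phi_k(\cdot+2\pi m/h)$ now gives (b).

The $\psi_k$ are the images of an orthonormal system under a contraction, so $\Gamma\le I$. Also $\|\psi_k\|^2=1-O(\epsilon)$, so $\tr\Gamma\simeq n$. From $(\tr\Gamma)^2/n\le\tr\Gamma^2\le n$ we get $\tr\Gamma^2\simeq n$. Finally $\langle\eta_k,\eta_l\rangle=720h^{-4}\langle w\psi_k,\psi_l\rangle$, so \eqref{eq:w} yields $(1-o(1))\Gamma\le\Gamma'\le(1+o(1))\Gamma$. This proves (c).
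\end{proof}

These $n$ pairs of functions carry asymptotically all the information about $\theta$.

\begin{proposition}\label{prop:info}
(i) We have $\|D_1\|\le CN^2$, $\|D_1\|_2\le CN^{9/4}$ and $\|D_2\|_2\le CN^{7/2}$.

(ii) We have $\frac12\|S\|_2^2\simeq\cI N^{9/2}$, $\tr S=o(N^{11/4})$, and
\[
\ell_N=\nu\sum_{k\in J}Z(\psi_k)Z(\eta_k)+o_P(N^{9/4}).
\]
\end{proposition}

The proof is in Appendix~\ref{app:info}. In particular, $\ell_N=O_P(N^{9/4})$.

\begin{proposition}\label{prop:step}
With $\delta=\theta-\vartheta$,
\[
\Psi(\vartheta)-\theta=\frac{\ell_N}{\cI N^{9/2}}+O_P(N\delta^2)+o_P(N^{-9/4}).
\]
\end{proposition}
\begin{proof}
Let $\mu=g_{2,\theta}/g_{2,\vartheta}$. Then $\Lambda_\vartheta(f)=\rho Z(\mu\Pi_\vartheta f)$ and $\mu\Pi_\vartheta f\in\mathcal V_\theta$. Since $N\delta\to0$, the function $\lo\mu$ is bounded uniformly in $N$. Lemma~\ref{lem:band}(i) therefore gives
\[
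\mu\Pi_\vartheta f=\lo\mu\Pi_\vartheta f+\Oi\|f\|.
\]
Lemma~\ref{lem:band}(ii), at the parameter $\vartheta$, applies to $\psi_k$ and to $g_{1,\vartheta}\psi_k$, because $(1-2\epsilon)K\le(1-\epsilon)K_\vartheta$. On the support of $\psi_k$ we have $g_{1,\theta}=g_{1,\vartheta}=\xi^{-2}$ and $\mu=e^{-\delta t_1\xi^2}$, up to $\Oi$. With Lemma~\ref{lem:alias}(b) we obtain, up to $\Oi$ in $L^2(\Omega)$,
\[
R_k=\rho t_1Z\big(e^{-\delta t_1\xi^2}\psi_k\big),\qquad
Y_k=\frac{\rho t_1}\nu Z(\eta_k)+\rho Z\big(\xi^{-2}(1-e^{-\delta t_1\xi^2})\psi_k\big).
\]
Since $\xi^2\le CN$ on that support, Taylor's formula gives, in $L^2(\Omega)$,
\[
R_k=\rho t_1Z(\psi_k)+O(N|\delta|)+\Oi,\qquad
Y_k-\delta R_k=\frac{\rho t_1}\nu Z(\eta_k)+O(N\delta^2)+\Oi .
\]
The sum $\sum_kZ(\psi_k)^2$ has mean $\tr\Gamma\simeq n$ and variance $2\tr\Gamma^2\le2n$. Hence $\sum_kR_k^2=\rho^2t_1^2n(1+o_P(1))$, and
\[
\Psi(\vartheta)-\theta=\frac{\sum_kR_k(Y_k-\delta R_k)}{\sum_kR_k^2}
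=\frac{1+o_P(1)}{\nu n}\sum_kZ(\psi_k)Z(\eta_k)+O_P\Big(N\delta^2+\frac{|\delta|}N+N^{-3}\Big).
\]
To conclude, use $|\delta|/N\le N\delta^2+N^{-3}$, Proposition~\ref{prop:info}(ii) and \eqref{eq:n}.
\end{proof}

We can now prove the main result. Let $\cJ=\diag(\cI,\sigma^{-4})$ and
\[
\Delta_N=\Big(N^{-9/4}\ell_N,\ \frac{|\zeta|^2-d}{2\sigma^2\sqrt N}\Big)^\top .
\]

\begin{theorem}\label{th:two}
Let $G=\R$ and $M=2$, with both $\theta$ and $\sigma$ unknown. Then $\Delta_N\overset d\to\cN(0,\cJ)$, and the following hold.

(i) The estimators satisfy
\[
\big(N^{9/4}(\wh\theta_N-\theta),\ \sqrt N(\wh\sigma_N^2-\sigma^2)\big)^\top=\cJ^{-1}\Delta_N+o_P(1)\overset d\longrightarrow\cN(0,\cJ^{-1}).
\]

(ii) The model is locally asymptotically normal. That is, if $s=(s_1,s_2)^\top$ is bounded, $\theta_s=\theta+s_1N^{-9/4}$ and $\sigma_s^2=\sigma^2+s_2N^{-1/2}$, then
\[
\log\frac{\mathrm d\mathbb P_{\theta_s,\sigma_s}}{\mathrm d\mathbb P_{\theta,\sigma}}=s^\top\Delta_N-\tfrac12s^\top\cJ s+o_P(1).
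\]
\end{theorem}
\begin{proof}
Put $E=s_1N^{-9/4}S+s_2\sigma^{-2}N^{-1/2}I$, so that $s^\top\Delta_N=\frac12(\zeta^\top E\zeta-\tr E)$. By Proposition~\ref{prop:info} and $d=2N+2$, we have $\|E\|\to0$ and $\frac12\|E\|_2^2=s^\top\cJ s+o(1)$. Diagonalizing $E$ and applying Lyapunov's theorem gives the limit law of $\Delta_N$.

Next let $\vartheta-\theta=O(N^{-9/4})$. The bound $\|D_1\|\le CN^2$ and Gronwall's inequality give $\|T_\tau\mathbf p\|\le2\|T_\theta\mathbf p\|$ for $\tau$ between $\theta$ and $\vartheta$. Equivalently, $\|\Sigma_\tau^{1/2}\Sigma_\theta^{-1/2}\|\le2$. At the parameter $\tau$,
\[
\|\Sigma_\tau^{-1/2}(\partial_\tau^2\Sigma_\tau)\Sigma_\tau^{-1/2}\|_2\le2\|D_2\|_2+2\|D_1\|\,\|D_1\|_2\le CN^{17/4}.
\]
Taylor's formula now gives
\begin{equation}\label{eq:taylor}
\big\|\Sigma_\theta^{-1/2}\Sigma_\vartheta\Sigma_\theta^{-1/2}-I-(\vartheta-\theta)S\big\|_2\le CN^{-1/4}.
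\end{equation}

We have $\sigma_s^2/(\rho\theta_s)^2=1+s_2\sigma^{-2}N^{-1/2}+O(N^{-9/4})$. By \eqref{eq:taylor}, the covariance of $\zeta$ under $\mathbb P_{\theta_s,\sigma_s}$ is thus $I+E'$, where $\|E'-E\|_2\to0$. The log-likelihood ratio is
\[
\tfrac12\zeta^\top\big(I-(I+E')^{-1}\big)\zeta-\tfrac12\log\det(I+E')
=\tfrac12(\zeta^\top E'\zeta-\tr E')-\tfrac14\|E'\|_2^2+o_P(1),
\]
because $\|E'\|\to0$ and $\|E'\|_2=O(1)$. This proves (ii).

For (i) we use Le Cam's discretization device \cite[Section~5.7]{vdV}. Suppose an estimator has error $O_P(N^{-\alpha})$. With probability arbitrarily close to one, its rounding $[\,\cdot\,]_\alpha$ lies in a deterministic set of bounded cardinality within $O(N^{-\alpha})$ of $\theta$. So it may be substituted into any expansion that holds for all such deterministic sequences. Propositions~\ref{prop:pilot} and \ref{prop:step} then give, in turn,
\[
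\theta^{(1)}-\theta=O_P(N^{-7/5}),\qquad\theta^{(2)}-\theta=O_P(N^{-9/5}),\qquad
\wh\theta_N-\theta=\frac{\ell_N}{\cI N^{9/2}}+o_P(N^{-9/4}).
\]
The last step uses $N\cdot N^{-18/5}=o(N^{-9/4})$.

Finally, let $\vartheta=\theta+O(N^{-9/4})$ be deterministic, and put $B=\Sigma_\theta^{1/2}\Sigma_\vartheta^{-1}\Sigma_\theta^{1/2}-I$. By \eqref{eq:taylor} and Proposition~\ref{prop:info}, $\|B+(\vartheta-\theta)S\|_2=O(N^{-1/4})$. Hence $\|B\|_2=O(1)$ and $\tr B=o(\sqrt N)$, so $\zeta^\top B\zeta=o_P(\sqrt N)$. It follows that
\[
\frac{\vartheta^2}dX^\top\Sigma_\vartheta^{-1}X=\frac{\vartheta^2\sigma^2}{\theta^2d}\big(|\zeta|^2+\zeta^\top B\zeta\big)=\frac{\sigma^2|\zeta|^2}d+o_P(N^{-1/2}).
\]
Substituting $\vartheta=\bar\theta$ completes the proof of (i).
\end{proof}

By (ii) and the H\'ajek--Le Cam theorem \cite[Section~II.12]{IH}, the local asymptotic minimax risk of any estimators, under a bounded continuous bowl-shaped loss, is at least the expected loss under $\cN(0,\cJ^{-1})$. Since (i) holds locally uniformly, $(\wh\theta_N,\wh\sigma_N^2)$ attains this bound. Since $\cJ$ is diagonal, knowing one parameter would not lower the bound for the other.

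\subsection{Observations at three or more times}

For $M\ge3$ we can compare two analytic increments, and no Riemann sum is needed. We borrow the cross-relation idea from blind channel identification \cite{XLTK}. For $j=2,3$, let
\[
\Phi_{j,\vartheta}(x)=\int_{\vartheta t_{j-1}}^{\vartheta t_j}(4\pi s)^{-1/2}e^{-x^2/(4s)}\dd s,
\]
whose Fourier transform is $g_{j,\vartheta}$. Let $\check\theta_N$ be the smallest minimizer of $|H_N(\vartheta)|$ over $|\vartheta-\theta^{(0)}|\le1/N$, where
\[
H_N(\vartheta)=\int_{|x|\le\sqrt{\theta^{(0)}t_1N}/5}\big(\Phi_{3,\vartheta}\wt v_2-\Phi_{2,\vartheta}\wt v_3\big)\dd x .
\]

\begin{theorem}\label{th:three}
Let $G=\R$ and $M\ge3$. Then $\check\theta_N-\theta=O_P(e^{-c_0N})$ with $c_0=t_1/(288\,t_3)$. Conversely, $e^{-CN}$ is a lower bound for $\theta$, for some $C<\infty$.
\end{theorem}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:indep} and \eqref{eq:lb}. For the upper bound, put
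\[
H(\vartheta)=\int_\R(\Phi_{3,\vartheta}v_2-\Phi_{2,\vartheta}v_3)\dd x=\rho Z(g_{3,\vartheta}g_{2,\theta}-g_{2,\vartheta}g_{3,\theta}).
\]
Then $H(\theta)=0$ and $H'(\theta)=\rho Z\big(g_2g_3\,\partial_\theta\log(g_3/g_2)\big)$. This Gaussian variable is nondegenerate, since $\xi^{-2}\partial_\theta\log(g_3/g_2)\to t_1-t_2$ as $\xi\to\infty$. So $1/H'(\theta)=O_P(1)$.

Let $\gamma(x)=e^{-x^2/(8\theta t_3)}$. For $\vartheta\in[\theta/2,2\theta]$ we have $\Phi_{j,\vartheta}\le C\gamma$, and its first two $\vartheta$-derivatives are bounded by $C(1+x^2)\gamma$. As the $v_j$ are stationary, $\sup|H''|=O_P(1)$ on this interval. Hence, with probability tending to one,
\begin{equation}\label{eq:zero}
|H(\vartheta)|\ge\tfrac12|H'(\theta)|\,|\vartheta-\theta|\qquad\text{whenever }|\vartheta-\theta|\le2/N.
\end{equation}

By Proposition~\ref{prop:pilot} we may work on the event $|\theta^{(0)}-\theta|\le1/N$. There the truncation radius lies between $\sqrt{aN}/6$ and $\sqrt{aN}/4$. Thus
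\[
\sup_{|\vartheta-\theta|\le2/N}|H_N-H|\le C\sum_{j=2}^3\bigg(\int_{|x|\le\sqrt{aN}/4}\gamma|\wt v_j-v_j|\dd x+\int_{|x|>\sqrt{aN}/6}\gamma|v_j|\dd x\bigg).
\]
By Lemma~\ref{lem:extra}, the right side has mean at most $Ce^{-c_0N}$. Since $|H_N(\check\theta_N)|\le|H_N(\theta)|$, we get $H(\check\theta_N)=O_P(e^{-c_0N})$. Now apply \eqref{eq:zero}.
\end{proof}

The volatility can still be estimated by $\wh\sigma_N^2$, computed from the first two times.

\subsection{The case of a bounded domain}\label{sec:bdd}

Let $G=(0,\pi)$, and suppose $u$ is observed at $x_i=ih$, where $h=\pi/N$ and $1\le i<N$. Now $v_j(x)=\rho\sqrt{2/\pi}\sum_{l\ge1}g_j(l)Z_l\sin(lx)$, with independent standard normal $Z_l$. By the discrete sine transform, the data are equivalent to
\begin{equation}\label{eq:dst}
V_{j,k}:=\sqrt{\frac2\pi}\,h\sum_{i=1}^{N-1}v_j(x_i)\sin(kx_i)=\rho\sum_{m\in\mathbb Z}g_j(k+2mN)Z_{k,m},\qquad1\le k<N .
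\end{equation}
Here the $Z_{k,m}=\operatorname{sgn}(k+2mN)Z_{|k+2mN|}$ are again independent and standard normal. The Fourier ratio proposed in \cite[Section~5]{CK}, written for the mode $\sin(kx)$, is $1+V_{2,k}/V_{1,k}$.

\begin{theorem}\label{th:bdd}
Let $G=(0,\pi)$, with both $\theta$ and $\sigma$ unknown.

(i) For $M=1$, the conclusion of Proposition~\ref{prop:one} holds.

(ii) For $M=2$, there is an estimator of $\theta$ with error $O_P(N^{-5/2})$, and $cN^{-5/2}$ is a lower bound. For fixed $k$, the variable
\[
N^2\Big(1+\frac{V_{2,k}}{V_{1,k}}-\frac{1-e^{-k^2\theta t_2}}{1-e^{-k^2\theta t_1}}\Big)
\]
converges in law to a symmetric Cauchy distribution with scale $\pi^2g_2(k)/(\sqrt{720}\,g_1(k)^2)$.

(iii) For $M\ge3$, there is an estimator of $\theta$ with error $O_P(e^{-aN^2})$, and $e^{-CN^2}$ is a lower bound.
\end{theorem}
\begin{proof}
The discussion at the start of Section~\ref{sec:st} applies, with $T_\theta$ the direct sum over $k$ of the maps
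\[
\R^M\ni b\mapsto f=\sum_jb_j\mathbf g_j\in\ell^2(\mathbb Z),\qquad\mathbf g_j=(g_j(k+2mN))_{m\in\mathbb Z}.
\]
We have $(k+2mN)^2-k^2\ge4|m|N$. Together with \eqref{eq:gb}, this gives $\|\partial_\theta\mathbf g_j\|\le Ce^{-ak^2}$.

(i) Since $\|\mathbf g_1\|\ge ck^{-2}$, we get $\|D_1\|_2^2\le C\sum_kk^4e^{-2ak^2}\le C$. Conclude as in Proposition~\ref{prop:one}.

(ii) The coordinates $m=0$ and $m=1$ of $f$ give
\[
|b_2|g_2(k)\le\|f\|+k^{-2}|b_1|,\qquad cN^{-2}|b_1|\le\|f\|+Ce^{-4aN^2}|b_2|g_2(k).
\]
Hence $\|\partial_\theta f\|\le C(|b_1|+k^2|b_2|g_2(k))\le CN^2\|f\|$. So $\|D_1\|_2\le CN^{5/2}$, and \eqref{eq:lb} gives the lower bound.

For $N/2\le k<N$, the $V_{2,k}$ are independent centered Gaussian variables with variance $\rho^2k^{-4}e^{-2ak^2}(1+\Oi)$. Therefore
\[
-t_1^{-1}\log|k^2V_{2,k}|=\theta k^2+\varepsilon_k+\Oi,
\]
with i.i.d.\ square integrable $\varepsilon_k$. Regress the left side on $k^2$ and a constant. The centered sum of squares of the regressor has order $N^5$, so the slope has error $O_P(N^{-5/2})$.

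For fixed $k$, \eqref{eq:dst} gives
\[
V_{2,k}=\rho g_2(k)Z_{k,0}+O_P(N^{-\infty}),\qquad V_{1,k}=\rho g_1(k)Z_{k,0}+\rho\sqrt{w(k)}\,Z',
\]
where $Z'$ is standard normal and independent of $Z_{k,0}$. By \eqref{eq:w}, $N^2\sqrt{w(k)}\to\pi^2/\sqrt{720}$. Expanding the ratio gives the stated limit, since $Z'/Z_{k,0}$ is standard Cauchy.

(iii) We have $V_{3,1}/V_{2,1}=g_3(1)/g_2(1)+O_P(e^{-aN^2})$. Also $\partial_\theta\log g_j(1)=\theta^{-1}-\bar t_j$, where $\bar t_j$ is the mean of the density proportional to $e^{-\theta t}$ on $(t_{j-1},t_j)$. Thus $\theta\mapsto g_3(1)/g_2(1)$ has a strictly negative derivative, and inverting it gives the estimator.

For the lower bound, put $l_m=k+2mN$ and consider the matrix $(g_j(l_m))_{j,m=1}^M$. Its entries are $e^{-\theta t_{j-1}l_m^2}$ times factors of exact order $N^{-2}$, and $l_{m+1}^2-l_m^2\ge4N^2$. In its determinant, the term that pairs increasing $t_{j-1}$ with decreasing $l_m$ exceeds every other term by a factor $e^{cN^2}$, by the rearrangement inequality. So the determinant has modulus at least $e^{-CN^2}$. The entries are bounded, so $|b|\le e^{CN^2}\|f\|$ and $\|D_1\|_2\le e^{CN^2}$. Apply \eqref{eq:lb}.
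\end{proof}

\section{Concluding remarks}\label{sec:rem}

Quadratic variation estimators behave alike for every $M$ and on both domains \cite{CK}. The optimal procedures do not. On the line, a second observation time separates the parameters and halves the best variance for $\sigma^2$, and a third makes the error for $\theta$ exponentially small. On the full grid of a bounded interval the rates for $\theta$ are faster still.

Two questions remain for $M\ge3$. We have not determined the sharp constants in the exponents. Also, when $\theta$ is known, $\theta^2X^\top\Sigma_\theta^{-1}X/d$ has the law of $\sigma^2\chi_d^2/d$, and hence asymptotic variance $2\sigma^4/M$. Theorem~\ref{th:two} attains this value with $\theta$ unknown when $M=2$, but we have not shown this for larger $M$.

As in \cite{CK}, the observations are assumed exact. Our estimators involve ill-conditioned extrapolation, and we make no claim about their behavior under measurement error or for moderate $N$.

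\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:band}}\label{app:band}

We use the coherent states of Bargmann \cite{Bar}. For $z\in\mathbb C$ let
\[
E_z(\xi)=(8\pi a)^{1/4}\exp\big(z^2/2-2\ii\sqrt a\,z\xi-a\xi^2\big).
\]
A Gaussian integral gives $\langle E_z,E_{z'}\rangle=e^{z\overline{z'}}$. Hence $E_z=\sum_{m\ge0}z^mb_m/\sqrt{m!}$ for an orthonormal sequence $(b_m)$. For real $x,\omega$, write $z=x/(2\sqrt a)+\ii\sqrt a\,\omega$. The unit vector
\[
e_{x,\omega}(\xi)=(8\pi a)^{1/4}e^{-a(\xi-\omega)^2-\ii x\xi}
\]
equals $e^{-|z|^2/2}E_z$ up to a phase. For Schwartz functions $f$, Fourier inversion in $x$ gives
\begin{equation}\label{eq:inv}
f=\frac1{2\pi}\iint\langle f,e_{x,\omega}\rangle\,e_{x,\omega}\dd x\dd\omega .
\end{equation}
Let $z_i=x_i/(2\sqrt a)\in[0,r]$, where $r=L/(2\sqrt a)$. Let $\mathcal U$ be the complex span of $E_{z_0},\dots,E_{z_N}$. Then $F_2\,\mathcal U$ is the complex span of $\mathcal V_\theta$.

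\smallskip\noindent\emph{Step 1: the region $|z|^2\le(1-\epsilon/2)N$.}
Put $s=(|z|+r)^2/N$, so that $s\le1-\epsilon/4$. Apply \eqref{eq:herm} to $z\mapsto E_z$ with $R=\sqrt N$, and divide by $e^{|z|^2/2}$. Since $\log s+1-s\le-(1-s)^2/2$,
\begin{equation}\label{eq:in}
\dist(e_{x,\omega},\mathcal U)\le e^{C\sqrt N}(se^{1-s})^{N/2}\le e^{C\sqrt N-\epsilon^2N/64}=\Oi .
\end{equation}

\smallskip\noindent\emph{Step 2: the region $|z|^2=sN$ with $s\ge1+\epsilon$.}
Let $f_0=\sum_i\alpha_iE_{z_i}\in\mathcal U$. For a polynomial $P(y)=\sum_mP_my^m$, put $|P|_*^2=\sum_mm!\,|P_m|^2$. Then
\[
\Big|\sum_i\alpha_iP(z_i)\Big|=\Big|\sum_mP_m\sqrt{m!}\,\langle f_0,b_m\rangle\Big|\le|P|_*\|f_0\| .
\]
Let $P$ be the Lagrange polynomial of $y\mapsto e^{y\bar z}$ at $z_0,\dots,z_N$. The left side is then $|\langle f_0,E_z\rangle|$.

We bound $|P|_*$ using Newton's form of $P$. The divided difference of order $m$ has modulus at most $|z|^me^{r|z|}/m!$. Multiplication by $y$ has $|\cdot|_*$-norm at most $\sqrt j$ on polynomials of degree less than $j$. Hence
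\[
\Big|\prod_{i<m}(y-z_i)\Big|_*\le\prod_{j=1}^m(\sqrt j+r)\le\sqrt{m!}\,e^{2r\sqrt m}.
\]
The numbers $|z|^m/\sqrt{m!}$ increase for $m\le N$, so $|P|_*\le(N+1)e^{3r|z|}(es)^{N/2}$. Since $s-1-\log s\ge(s-1)^2/(2s)\ge\epsilon^2s/8$, we obtain
\begin{equation}\label{eq:out}
|\langle f_0,e_{x,\omega}\rangle|\le e^{C|z|}(se^{1-s})^{N/2}\|f_0\|\le e^{-\epsilon^2|z|^2/32}\|f_0\| .
\end{equation}

\smallskip\noindent\emph{Step 3: proof of (i).}
Write $f=F_2f_0$ with $f_0\in\mathcal U$, and apply \eqref{eq:inv} to $f_0$. The region $|z|^2\le(1+\epsilon)N$ has area $O(N)$. In it $|\omega|\le(1+\epsilon/2)K$, so $\|\hi(1+\xi^2)^me_{x,\omega}\|=\Oi$. Outside it, use \eqref{eq:out} and $\|(1+\xi^2)^me_{x,\omega}\|\le C|z|^{2m}$. This gives
\[
\|\hi(1+\xi^2)^mf_0\|\le\Oi\|f_0\| .
\]
The case $m=0$ and \eqref{eq:gb} give $\|f_0\|\le2\|\lo f_0\|\le CN\|f\|$. Since $F_2$ is bounded, (i) follows.

\smallskip\noindent\emph{Step 4: proof of (ii).}
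Let $f_0=\psi/F_2$. Since $1/F_2-\xi^2$ is a Schwartz function, $\sup|f_0^{(m)}|\le C_mN$ for every $m$, with new constants. Integration by parts gives
\[
|\langle f_0,e_{x,\omega}\rangle|\le C_mN(1+|x|)^{-m}\exp\big(-\tfrac a2\dist(\omega,\operatorname{supp}\psi)^2\big).
\]
So, up to an error $\Oi$, we may restrict \eqref{eq:inv} to the box $|x|\le N^{1/4}$, $|\omega|\le(1-\epsilon/2)K$. This box lies in the region of Step~1, and \eqref{eq:in} gives $\dist(f_0,\mathcal U)=\Oi$. Multiplying by $F_2$, we find a complex vector $q$ with $\|\psi-g_2\wh q\|=\Oi$. Since $\psi\in\cH$, replacing $q$ by its real part does not increase this distance.\qed

\subsection{Proof of Lemma~\ref{lem:indep}}\label{app:indep}

For $R\ge0$, let $\|f\|_R$ be the norm of the restriction of $f$ to $[R\sqrt N,(R+1)\sqrt N]$. We first show that, with an absolute constant $C_0$,
\begin{equation}\label{eq:remez}
|\wh p(\xi)|\le\big[C_0(R+1+|\xi|/\sqrt N)\big]^N\|\wh p\|_R,\qquad\xi\in\R .
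\end{equation}
The function $\wh p$ is a polynomial of degree at most $N$ in $e^{-\ii h\xi}$. For $s\in[0,1]$, interpolate it at the points $\xi_l=\sqrt N\big(R+\frac{l+s}{N+1}\big)$, $0\le l\le N$. We have $h\sqrt N\le\pi$ for large $N$. Also $|1-e^{\ii y}|\le|y|$ for all real $y$, and $|1-e^{\ii y}|\ge2|y|/\pi$ for $|y|\le\pi$. So the $l$th Lagrange basis polynomial is bounded by
\[
\frac{\big[\frac\pi2(N+1)(R+1+|\xi|/\sqrt N)\big]^N}{l!\,(N-l)!}.
\]
Now use $l!(N-l)!\ge(N/(2e))^N$, average over $s$, and apply the Cauchy--Schwarz inequality. This proves \eqref{eq:remez}.

Let $f=T_\theta\mathbf p$, $a_j=\theta t_{j-1}$, $m_j=\|\wh p_j\|_0$ and $m=\max_jm_j$. Apply \eqref{eq:remez} with the indices $0$ and $R$, and use \eqref{eq:gb}. For $R\ge1$, with $C_1$ independent of $R$,
\[
(C_1R)^{-2N}e^{-a_j(R+1)^2N}m_j\le\|g_j\wh p_j\|_R\le(C_1R)^{2N}e^{-a_jR^2N}m_j .
\]
The triangle inequality gives
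\[
m_j\le(C_1R)^{4N}e^{a_j(R+1)^2N}\Big(\|f\|+\sum_{l<j}m_l+Me^{-a_{j+1}R^2N}m\Big),
\]
where the last term is absent for $j=M$. Let $\lambda>0$. Since $a_{j+1}>a_j$, a large choice of $R$ gives a constant $C_\lambda$ such that
\[
m_j\le e^{C_\lambda N}\Big(\|f\|+\sum_{l<j}m_l\Big)+e^{-(\lambda+1)N}m .
\]
By induction on $j$, for every $\lambda>0$ there is a constant $C$ with $m_j\le e^{CN}\|f\|+e^{-\lambda N}m$. In the inductive step, the hypothesis for $l<j$ is used with $\lambda+1+C_\lambda$ in place of $\lambda$. Taking $\lambda=1$ gives $m\le2e^{CN}\|f\|$. In particular, $T_\theta$ is injective. Finally, \eqref{eq:gb} and \eqref{eq:remez} with $R=0$ give
\[
\|\partial_\theta T_\theta\mathbf p\|\le CC_0^N\,m\,\big\|e^{-a\xi^2+\sqrt N|\xi|}\big\|\le e^{C'N}m,
\]
which completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:info}}\label{app:info}

\emph{Step 1: the size of the coefficients.}
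Let $f=T_\theta(p,q)=g_1\wh p+g_2\wh q$ have norm one. Since $|\wh p|\le\sqrt{N+1}\,|p|$, we have $\|g_2\wh q\|\le1+C\sqrt N|p|$. By periodicity, \eqref{eq:pars}, \eqref{eq:w} and Lemma~\ref{lem:band}(i),
\[
(1-o(1))\frac{h^{3/2}|p|}{\sqrt{720}}\le\|\mathbf 1_{\{|\xi|>\pi/h\}}g_1\wh p\|\le1+\|\hi g_2\wh q\|\le1+\Oi(1+|p|).
\]
Therefore
\begin{equation}\label{eq:coef}
|p|\le(1+o(1))\sqrt{720}\,h^{-3/2},\qquad\|\lo\wh p\|+\|g_2\wh q\|\le CN^2 .
\end{equation}

\smallskip\noindent\emph{Step 2: upper bounds.}
For $m=1,2$ put $\lambda_m=\partial_\theta^mg_2/g_2$ and $\kappa_m=\partial_\theta^mg_1-\lambda_mg_1$. From $g_2=\theta\int_{t_1}^{t_2}e^{-\theta t\xi^2}\dd t$ we get $|\lambda_m|\le C(1+\xi^2)^m$, and hence $|\kappa_m|\le C(1+\xi^2)^{m-1}$. Explicitly,
\begin{equation}\label{eq:kappa}
\kappa_1(\xi)=t_1-\frac{(t_2-t_1)(1-e^{-a\xi^2})}{e^{\theta(t_2-t_1)\xi^2}-1}=t_1+O(e^{-c\xi^2}).
\end{equation}
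There are two expressions for the derivative of $T_\theta$:
\[
\partial_\theta^mT_\theta(p,q)=(\partial_\theta^mg_1)\wh p+\lambda_mg_2\wh q=\lambda_mf+\kappa_m\wh p .
\]
For $|\xi|>(1+\epsilon)K$ we use the first, together with \eqref{eq:coef}, the Gaussian decay of $\partial_\theta^mg_1$, and Lemma~\ref{lem:band}(i). Elsewhere we use the second. For every $f=T_\theta(p,q)$ this gives
\begin{equation}\label{eq:der}
\partial_\theta^mT_\theta(p,q)=\lo\lambda_mf+\lo\kappa_m\wh p+\Oi\|f\| .
\end{equation}
By \eqref{eq:coef}, $\|D_m\|\le CN^{m+1}$. Since $d=O(N)$, also $\|D_2\|_2\le CN^{7/2}$.

Let $\mathcal E$ be the range of $T_\theta$. On $\mathcal E$, the map $f\mapsto\lo\lambda_1f$ has Hilbert--Schmidt norm $O(N^{3/2})$. On $\R^{N+1}$, the map $p\mapsto\lo\kappa_1\wh p$ has squared Hilbert--Schmidt norm $(N+1)\|\lo\kappa_1\|^2\simeq Nt_1^2K/\pi$. Composing it with $f\mapsto p$ and using \eqref{eq:coef} and \eqref{eq:n}, we get
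\begin{equation}\label{eq:hs}
\|D_1\|_2^2\le(1+o(1))\,720h^{-3}Nt_1^2K/\pi=(1+o(1))\,\nu^2n .
\end{equation}
This proves (i).

\smallskip\noindent\emph{Step 3: the bound \eqref{eq:hs} is attained.}
Let $\cD=D_1D_0^*$. This operator on $\cH$ sends $T_\theta(p,q)$ to $\partial_\theta T_\theta(p,q)$, vanishes on $\mathcal E^\perp$, and has the same norms as $D_1$. Put
\[
f_k=g_1\wh p^{(k)}-\Pi_\theta(g_1\psi_k)\in\mathcal E .
\]
Lemmas~\ref{lem:band}(ii) and \ref{lem:alias} give $f_k=(t_1/\nu)\eta_k+\Oi$. Since $\lo\eta_k=0$, equations \eqref{eq:der} and \eqref{eq:kappa} give $\cD f_k=t_1\psi_k+\Oi$. As $\|\cD\|\le CN^2$, it follows that
\begin{equation}\label{eq:Deta}
\cD\eta_k=\nu\psi_k+\Oi .
\end{equation}
Define $\cB f=\sum_{k\in J}\langle f,\eta_k\rangle\psi_k$. By Lemma~\ref{lem:alias}(c) and \eqref{eq:Deta},
\[
\|\cB\|_2^2=\tr(\Gamma\Gamma')\simeq n,\qquad\tr(\cB^*\cD)=\sum_k\langle\cD\eta_k,\psi_k\rangle\simeq\nu n .
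\]
Expanding the square and using \eqref{eq:hs}, we conclude that
\begin{equation}\label{eq:approx}
\|\cD-\nu\cB\|_2^2=o(\nu^2n)=o(N^{9/2}).
\end{equation}

\smallskip\noindent\emph{Step 4: proof of (ii).}
We have $S=D_0^*(\cD+\cD^*)D_0$. Put $S_0=\nu D_0^*(\cB+\cB^*)D_0$. By \eqref{eq:approx}, $\|S-S_0\|_2=o(N^{9/4})$.

Every $\psi_k$ is orthogonal to every $\eta_l$, because their supports are disjoint. So $\cB^2=0$, $\tr\cB=0$, and $\|\cB+\cB^*\|_2^2=2\|\cB\|_2^2$. Let $P=D_0D_0^*$ be the projection onto $\mathcal E$. By Lemma~\ref{lem:band}(ii) and the formula for $f_k$, it changes $\psi_k$ and $\eta_k$ only by $\Oi$. Consequently
\[
\tfrac12\|S_0\|_2^2\simeq\nu^2n,\qquad\tr S_0=\Oi,
\]
and
\[
\tfrac12\zeta^\top S_0\zeta=\nu\sum_kZ(P\psi_k)Z(P\eta_k)=\nu\sum_kZ(\psi_k)Z(\eta_k)+o_P(1).
\]
Finally, $|\tr(S-S_0)|\le\sqrt d\,\|S-S_0\|_2=o(N^{11/4})$, and $\zeta^\top(S-S_0)\zeta$ has variance $2\|S-S_0\|_2^2=o(N^{9/2})$. Together with \eqref{eq:n}, these facts give the three assertions of (ii).\qed

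\end{document}
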